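# The Square-Root Width Threshold in Deep Gaussian Processes: A Transport Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide Deep Gaussian Process (Deep GP) is an ordinary Gaussian process (GP), whereas a finite one can adapt its kernel to the data. We determine how much this adaptation can improve predictions. Consider a Deep GP with isotropic kernels and hidden widths $H_1,\dots,H_{L-1}$, and let $\delta=\sum_\ell 1/H_\ell$. Given $N$ noisy observations drawn from the model, its exact posterior beats the limiting GP in test log likelihood by at most a constant times $N\delta^2\log^4(eN)$. The constant depends only on the noise level. It does not depend on the depth, the kernels, the input distribution or the input dimension. Under a normalization met by standard RBF layers, the logarithm disappears. For $\delta\le1$ we prove a matching lower bound, so the largest possible advantage has order exactly $\min\{1,N\delta^2\}$. A Deep GP therefore predicts like a shallow GP once its width exceeds roughly $L\sqrt N$, long before its conditional covariance concentrates.

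## 1 Introduction

Deep GP [1] stack Gaussian processes so that the lower layers can learn a kernel for the upper ones. Pleiss and Cunningham [2] proved that large width removes this ability. As the hidden layers grow, the conditional covariance of the output becomes deterministic and the model converges to a single GP. They also argued that depth acts against width, and they observed test performance moving towards that of the limiting GP as width increased.

Their theorem holds the dataset fixed while the width diverges, so it does not say when a finite model is effectively shallow. Covariance concentration suggests an answer. Each entry of the conditional covariance fluctuates by about $H^{-1/2}$, which bounds the non-Gaussianity per observation by about $N/H$. This requires more hidden units than data points. Deep GP are used in the opposite regime, with tens of units and thousands of observations [3]. This leaves a basic question open: *how narrow, or how deep, must a Deep GP be before its hidden layers improve its predictions?*

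We answer it for isotropic kernels, with labels drawn from the Deep GP itself. In this setting the Deep GP posterior is the best possible predictor. Its advantage over the limiting GP is governed by one number,
$$N\delta^2,\qquad \delta=\sum_{\ell=1}^{L-1}\frac1{H_\ell}.$$

First, the advantage is at most of order $N\delta^2$, up to a logarithmic factor, for all isotropic kernels and all input distributions (Theorem 1). This covers rough kernels and arbitrarily short lengthscales. For standard RBF layers there is no logarithmic factor. Second, all models above the threshold are interchangeable: each predicts data from any other with vanishing average regret (Theorem 2). Third, the order $\min\{1,N\delta^2\}$ is attained for every depth and every choice of widths with $\delta\le1$ (Theorem 3). At the threshold, the Deep GP beats every fixed-kernel method by a constant.

## 2 Setup

### 2.1 Related Work

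**Rates of convergence to the GP limit.** For neural networks at a fixed set of inputs, the optimal rate is $1/H$ [4, 5, 6]. The constants in these results depend on the number of inputs and on the limiting covariance matrix. Our problem is to find the sharp dependence on $N$, uniformly over inputs, when $N$ is much larger than $H$.

**Bayes-optimal learning of random networks.** The closest work concerns neural networks with Gaussian inputs. Cui et al. [7] conjectured that kernel regression is Bayes-optimal when sample size, dimension and width are proportional. They also found numerically that this fails at quadratic sample size. Camilli et al. [8] proved a reduction to a linear model for smooth odd activations and $N=o(H^{3/2})$, where $H$ is the smallest of the widths and the input dimension. We study a different model. For it we reach the quadratic scale, allow arbitrary inputs and growing depth, and prove a matching lower bound.

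**Fixed targets.** For a fixed dataset, finite-width effects can appear when $N$ is proportional to $H$ [9, 10]. Suitably designed Deep GP priors also beat every GP prior in worst-case rate over compositional classes [11, 12]. These results do not average over the prior, so they are consistent with ours. The quantity $\delta$ is familiar as an effective depth [10, 13].

**Techniques.** We adapt several known ideas: martingale embeddings for central limit theorems [14], Wasserstein bounds by Gaussian integration by parts [15, 16], and level-$k$ inequalities [17]. We also use Wasserstein continuity of entropy [18], contraction of relative Fisher information [19], and estimation by counting short paths [20].

### 2.2 Isotropic Deep GP and Their Predictive Advantage

Let $f=f_L\circ\cdots\circ f_1$ with $L\ge2$. The layers are independent. Layer $f_\ell$ has $H_\ell$ i.i.d. coordinates drawn from $\mathcal{GP}(0,k_\ell)$, and $H_L=1$. The first kernel $k_1$ is arbitrary. For $\ell\ge2$ we assume
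$$k_\ell(z,z')=\varphi_\ell\!\left(\frac{|z-z'|^2}{H_{\ell-1}}\right),\qquad \varphi_\ell(r)=\int_{[0,\infty)} e^{-\lambda r/2}\,\nu_\ell(d\lambda),$$
where $\nu_\ell$ is a finite measure and $\varphi_L(0)=1$. By Schoenberg's theorem [21], these are exactly the continuous isotropic kernels that are valid in every dimension. They include the RBF, Matérn and rational quadratic kernels.

Define
$$\gamma_1(x,x')=k_1(x,x)+k_1(x',x')-2k_1(x,x'),\qquad \gamma_\ell(r)=2\varphi_\ell(0)-2\varphi_\ell(r)\quad(\ell\ge2).$$
The limiting GP has covariance $k_{\lim}=\varphi_L\circ\gamma_{L-1}\circ\cdots\circ\gamma_1$. With $\chi_\ell=\gamma_\ell'(0)=\int\lambda\,d\nu_\ell$, define the *gain*
$$G=\max\Big\{1,\ \chi_2\cdots\chi_L\,\sup_{x,x'}\gamma_1(x,x')\Big\},$$
and set $G=\infty$ if any factor is infinite. The *unit RBF* Deep GP on $\mathbb R^d$ has $k_1(x,x')=e^{-|x-x'|^2/(2d)}$ and $\varphi_\ell(r)=e^{-r/2}$. It has $G\le2$ at every depth, and for $L=2$ it is the example in [2, Sec. 4].

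We observe $y_i=f(x_i)+\sigma\varepsilon_i$ for $i\le N$. Here $\sigma>0$, the noise is standard normal, and the inputs are i.i.d. from a distribution $\mu$. Call this training set $\mathcal D$, and let $(x_*,y_*)$ be a further observation. Write $p$ for densities under the Deep GP and $q$ for densities under the limiting GP. The *predictive advantage* is
$$\Delta_N=\mathbb E\big[\log p(y_*\mid x_*,\mathcal D)-\log q(y_*\mid x_*,\mathcal D)\big],$$
where the data come from the Deep GP. Since $p$ is the true conditional law, no method beats the GP in expected test log likelihood by more than $\Delta_N$.

The advantage also controls squared error. The GP predictive law is Gaussian with variance at most $1+\sigma^2$. By the Donsker–Varadhan inequality, the predictive means satisfy
$$\mathbb E(m_p-m_q)^2\le2(1+\sigma^2)\Delta_N. \tag{1}$$
The left side is the excess test error of kernel ridge regression over the Bayes-optimal predictor.

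### 2.3 A Transport Perspective on Random Covariances

A mixture of centered Gaussians is exactly Gaussian only if its covariance is deterministic [2, Lemma 2]. In high dimension it can be nearly Gaussian even when the covariance fluctuates strongly. The next lemma isolates the part of the fluctuation that matters.

Let $C$ be positive definite with eigenvalues $c_i$. For a 4-tensor $T$ written in an eigenbasis of $C$, set
$$\|T\|_C^2=\sum_{i,j,a,b}T_{ijab}^2\,\frac{\min(c_i,c_j,c_a,c_b)}{c_ic_jc_ac_b}.$$
Let $\operatorname{Sym}T$ be the average of $T$ over permutations of its four indices. Then $\|\operatorname{Sym}T\|_C\le\|T\|_C$. We write $W_2$ for the Euclidean 2-Wasserstein distance.

**Lemma 1.** *Let $(M_s)_{s\in[0,1]}$ be a bounded process of positive semidefinite matrices with*
$$dM_s=Q_s\,ds+\sum_\alpha A_s^\alpha\,dB_s^\alpha .$$
*Here the $B^\alpha$ are finitely many independent Brownian motions, and the coefficients are adapted and bounded in $L^2$. Fix $\tau>0$, and put $C_s=M_s+\tau^2I$ and $T_s=\sum_\alpha A_s^\alpha\otimes A_s^\alpha$. Let $P_s$ be the mixture $\mathbb E[\mathcal N(0,C_s)]$. Then*
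$$W_2(P_0,P_1)\le\int_0^1\Big[\tfrac1{2\tau}\big(\mathbb E\|Q_s\|_F^2\big)^{1/2}+\big(\mathbb E\|\operatorname{Sym}T_s\|_{C_s}^2\big)^{1/2}\Big]ds .$$

*Proof.* Given the process, let $y\sim\mathcal N(0,C_s)$. For a smooth compactly supported $\phi$, Itô's formula gives
$$\frac d{ds}\mathbb E\phi(y)=\tfrac12\mathbb E\langle Q_s,\nabla^2\phi(y)\rangle+\tfrac18\mathbb E\langle\operatorname{Sym}T_s,\nabla^4\phi(y)\rangle .$$
We write each term as a pairing with $\nabla\phi$, conditionally on the process. Integration by parts gives $\mathbb E\langle Q,\nabla^2\phi\rangle=\mathbb E\langle QC^{-1}y,\nabla\phi\rangle$, and $\mathbb E|QC^{-1}y|^2\le\|Q\|_F^2/\tau^2$.

For the second term, work in an eigenbasis of $C$ and write $y_i=\sqrt{c_i}\,\zeta_i$. Put
$$\tilde T_{ijab}=\frac{(\operatorname{Sym}T)_{ijab}}{\sqrt{c_ic_jc_ac_b}},\qquad \omega_{ijab}=\frac1{c_i}+\frac1{c_j}+\frac1{c_a}+\frac1{c_b},\qquad V_i=\frac4{\sqrt{c_i}}\sum_{j,a,b}\frac{\tilde T_{ijab}}{\omega_{ijab}}\,\mathrm{He}_{jab}(\zeta),$$
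where $\mathrm{He}_{jab}$ is the third-order Hermite tensor. Three integrations by parts and the symmetry of $\tilde T$ give $\mathbb E\langle V,\nabla\phi\rangle=\mathbb E\langle\operatorname{Sym}T,\nabla^4\phi\rangle$. Orthogonality of Hermite polynomials gives
$$\mathbb E|V|^2=96\sum\frac{\tilde T_{ijab}^2}{c_i\,\omega_{ijab}^2}=24\sum\frac{\tilde T_{ijab}^2}{\omega_{ijab}}\le24\|\operatorname{Sym}T\|_C^2 .$$

Thus $P_s$ solves the continuity equation with velocity $v_s=\mathbb E[\tfrac12QC^{-1}y+\tfrac18V\mid y]$. Any weakly continuous solution satisfies $W_2(P_0,P_1)\le\int_0^1\|v_s\|_{L^2(P_s)}ds$ [22, Thm. 8.3.1]. Since $\sqrt{24}/8<1$, the claim follows. ∎

## 3 Deep GP of Square-Root Width Predict Like Shallow GP

Throughout, let $\Lambda=\min\{G^2,\log^4(eN)\}$.

**Theorem 1.** *There is a constant $C_\sigma$, depending only on $\sigma$, such that for every isotropic Deep GP, every input distribution and every $N\ge1$,*
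$$\Delta_N\le C_\sigma\min\{1,\ \Lambda N\delta^2\}.$$

(See Appendix B for the proof.) With equal widths and bounded gain, the advantage vanishes once $H\gg L\sqrt N$. No choice of isotropic kernels raises this threshold by more than a factor of order $\log^2N$.

**The conditional covariance need not concentrate.** Take the two-layer unit RBF model with equidistant inputs and $H\ll N\ll H^2$. The limiting covariance matrix has one large eigenvalue. The conditional covariance has about $H$ more, of order $N/H$, which come from the linear term of the exponential. The two matrices are far apart, yet by Theorem 1 the predictions agree.

**Further width has no value either.** One might expect a narrow model to predict poorly on data from a much wider one. Above the threshold it does not.

**Theorem 2.** *Consider two isotropic Deep GP with the same $k_1,\varphi_2,\dots,\varphi_L$, whose widths give $\delta$ and $\delta'$. Either may be the limiting GP, for which $\delta=0$. At any $N$ inputs, their label densities satisfy*
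$$\frac1N\mathrm{KL}(p\,\|\,p')\le C_\sigma\Lambda N(\delta+\delta')^2 .$$

(See Appendix B for the proof.) The left side is the average log-loss regret of the second model when it sequentially predicts data from the first. By data processing, the bound also holds for probit classification.

**Removing one layer.** Both theorems follow by removing the hidden layers one at a time, starting from the top. Each step uses the following estimate.

**Lemma 2.** *Let $\kappa(r)=\mathbb E e^{-\lambda r/2}$ for a random $\lambda\ge0$ with mean $\chi\in[0,\infty]$. Let $\psi_1,\dots,\psi_n\in\mathbb R^n$, and let $B$ be an $H\times n$ standard Gaussian matrix. Put $D_{ij}=|\psi_i-\psi_j|^2$ and $R_{ij}=|B\psi_i-B\psi_j|^2/H$, and apply $\kappa$ entrywise. Then*
$$W=W_2\Big(\mathcal N(0,\kappa(D)+\tau^2I),\ \mathbb E\big[\mathcal N(0,\kappa(R)+\tau^2I)\big]\Big)$$
*satisfies*
$$\text{(a)}\ \ W\le\frac{4\chi\|D\|_F}{\tau H}\ \text{ if }\chi<\infty,\qquad\qquad\text{(b)}\ \ W\le C_\tau\frac{n\log^2(en)}H .$$

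(See Appendix A for the proof.) We reveal $B$ as a Brownian motion and apply Lemma 1. The tensor $T_s$ has $n^4$ entries, each of size up to about $1/H$, so a direct bound gives $n^2/H$. The task is to save a factor of $n$. In (a), symmetrization lets us rewrite $T_s$ in terms of derivatives of the kernel, which are small in the norm defined by the covariance. In (b), we identify the norm of $T_s$ with low-order Hermite coefficients of a bounded nonnegative function. An entropy inequality controls these coefficients without reference to any lengthscale.

## 4 The Threshold Is Sharp in Both Width and Depth

**Theorem 3.** *For every $N\ge12$ there is an input distribution on $\mathbb R^d$, with $d=4\lceil\sqrt N\rceil$, for which the following hold.*

*(a) For every depth and all widths with $\delta\le1$, there is a Deep GP with RBF kernels in every layer and $G\le2$ such that $\Delta_N\ge c_\sigma\min\{1,N\delta^2\}$.*

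*(b) The unit RBF Deep GP with all hidden widths equal to $H$ has $\Delta_N\ge c_{\sigma,L}\min\{1,N/H^2\}$.*

*The same lower bounds hold for the excess squared test error of every predictor that is linear in the training labels.*

(See Appendix C for the proof.) The last sentence covers GP regression with any kernel, even one chosen after seeing the inputs. Theorems 1 and 3 together determine the worst case.

**Corollary 1.** *For $N\ge12$, any depth, and any widths with $\delta\le1$,*
$$c_\sigma\min\{1,N\delta^2\}\ \le\ \sup\Delta_N\ \le\ C_\sigma\min\{1,N\delta^2\},$$
*where the supremum is over input distributions and kernels with $G\le2$. Over all isotropic kernels, the upper bound grows by at most a factor $\log^4(eN)$.*

This makes the opposition between width and depth in [2] quantitative. Doubling the number of hidden layers has the same effect on $N\delta^2$ as halving their width, or as quadrupling the data.

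**Why the square root appears.** The hard inputs are the cells of a table with about $\sqrt N$ rows and columns. To predict an unseen cell, a GP can use only the overall mean and the row and column effects. A Deep GP gives each row and each column a hidden vector, so the interaction between them has a component of effective rank $1/\delta$. This structure gives a constant advantage once the rank is no larger than the side of the table, that is, once $1/\delta\lesssim\sqrt N$.

## 5 Discussion

A finite Deep GP generally has a data-dependent kernel. On data typical of its prior, however, that dependence can give a non-vanishing gain only when the width is at most about $L\sqrt N$. A substantial gain over the limiting GP at much larger widths therefore indicates data that are atypical of both models.

The results have limits. They average over labels drawn from a Deep GP or from its limit, and they make no claim about an arbitrary fixed target. They require positive noise. They use isotropy above the first layer, so they do not cover neural networks or the additive kernels in the experiments of [2]. The lower bound uses inputs whose dimension grows with $N$, and a particular input distribution may have a much smaller advantage. Finally, we have not determined the best logarithmic factor when the gain is unbounded.

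# Supplementary Information

## A Proof of Lemma 2

### A.1 The Interpolation

We may assume that $\lambda$ is bounded. Indeed, replacing it by $\min(\lambda,\lambda_0)$ does not increase $\chi$. Both laws converge weakly as $\lambda_0\to\infty$, and $W_2$ is lower semicontinuous.

Only differences of the $\psi_i$ matter, so we may also assume $\sum_i\psi_i=0$. Then
$$\sum_i|\psi_i|^2=\frac1{2n}\sum_{i,j}D_{ij}\le\tfrac12\|D\|_F. \tag{2}$$

Let $B_s$ be an $H\times n$ matrix of independent Brownian motions, and set
$$z_i=B_s\psi_i/\sqrt H,\qquad w_i=(z_i,\sqrt{1-s}\,\psi_i)\in\mathbb R^{H+n}.$$
Write $z_{ij}=z_i-z_j$, and likewise for $\psi$ and $w$. Then $R_{ij}(s)=|w_{ij}|^2$ is a martingale, with $dR_{ij}=2H^{-1/2}z_{ij}^\top dB_s\,\psi_{ij}$. It runs from $D_{ij}$ at $s=0$ to the $R_{ij}$ of the lemma at $s=1$.

We apply Lemma 1 to $M_s=\kappa(R(s))$. Abbreviate $\kappa'_{ij}=\kappa'(R_{ij})$. Itô's formula gives
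$$A^{uv}_{ij}=\frac2{\sqrt H}\kappa'_{ij}z_{ij,u}\psi_{ij,v},\qquad Q_{ij}=\frac2H\kappa''(R_{ij})|z_{ij}|^2D_{ij},$$
$$T_{ijab}=\frac4H\kappa'_{ij}\kappa'_{ab}\langle z_{ij},z_{ab}\rangle\langle\psi_{ij},\psi_{ab}\rangle .$$

Fix $s<1$ and $B_s$. Let $\xi\sim\mathcal N(0,I_{H+n})$ be independent of $\lambda$, and write $\mathbb E_\xi$ for the expectation over both. Define $\mathbf e\in\mathbb C^n$ by $\mathbf e_i=\exp(\mathrm i\sqrt\lambda\langle\xi,w_i\rangle)$. Differentiating the Gaussian characteristic function gives, for any $\theta\in\mathbb R^{H+n}$,
$$M=\mathbb E_\xi[\mathbf e\mathbf e^*],\qquad 2\kappa'_{ij}\langle w_{ij},\theta\rangle=\mathbb E_\xi\big[\mathrm i\sqrt\lambda\langle\xi,\theta\rangle\,\bar{\mathbf e}_j\,\mathbf e_i\big],\qquad A^{uv}=\frac{\mathbb E_\xi[\xi_u\xi_{H+v}\,\mathbf e\mathbf e^*]}{\sqrt{H(1-s)}}. \tag{3}$$
In particular, $M$ is positive semidefinite.

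### A.2 Part (a)

Suppose a real vector has the form $g=\mathbb E_\xi[h\,\mathbf e]$ for a scalar $h$. Cauchy–Schwarz gives $\langle y,g\rangle^2\le\mathbb E_\xi|h|^2\cdot y^\top Cy$ for all real $y$, so $g^\top C^{-1}g\le\mathbb E_\xi|h|^2$. By (3), for fixed $j$ and $\theta$,
$$g=\big(\kappa'_{ij}\langle w_{ij},\theta\rangle\big)_{i\le n}\quad\text{satisfies}\quad g^\top C^{-1}g\le\chi|\theta|^2/4. \tag{4}$$

Define
$$T'_{ijab}=\frac{16}H\,\kappa'_{ij}\langle\psi_{ij},\psi_a\rangle\cdot\kappa'_{ba}\langle z_{ba},z_j\rangle .$$
Averaging $T'$ over the swaps $i\leftrightarrow j$ and $a\leftrightarrow b$ gives $T$. Hence $\operatorname{Sym}T=\operatorname{Sym}T'$.

The weight in the definition of $\|\cdot\|_C^2$ is at most $1/(\tau^2c_ic_b)$. Therefore, in any orthonormal basis,
$$\|T'\|_C^2\le\tau^{-2}\sum_{j,a}\big\|C^{-1/2}\,T'_{\cdot ja\cdot}\,C^{-1/2}\big\|_F^2 .$$
In the standard basis, each slice $T'_{\cdot ja\cdot}$ is $16/H$ times an outer product of two vectors of the form (4). Their directions are $\theta=(0,\psi_a/\sqrt{1-s})$ and $\theta=(z_j,0)$. Thus
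$$\|\operatorname{Sym}T\|_C^2\le\frac{16\chi^2}{\tau^2H^2(1-s)}\sum_a|\psi_a|^2\sum_j|z_j|^2 .$$
Now use $\mathbb E|z_j|^2=s|\psi_j|^2$, the bound (2), and $\int_0^1\sqrt{s/(1-s)}\,ds=\pi/2$. The tensor term in Lemma 1 contributes at most $\pi\chi\|D\|_F/(\tau H)$.

For the drift, $r\kappa''(r)\le\chi/(2e)$ and $|z_{ij}|^2\le R_{ij}$. So $\|Q\|_F\le\chi\|D\|_F/(eH)$. Since $\pi+1/(2e)<4$, part (a) follows.

### A.3 Part (b)

Coupling the signals independently and the noises identically gives $W^2\le2n$. We may therefore assume $H\ge5$.

**The drift, and times near $s=1$.** For every distribution of $\lambda$ we have $r|\kappa'(r)|\le1$ and $r^2\kappa''(r)\le1$. Put $\vartheta_{ij}=|z_{ij}|^2D_{ij}/R_{ij}^2$, with $\vartheta_{ij}=0$ if $D_{ij}=0$.

We can write $|z_{ij}|^2=sD_{ij}Z$, where $HZ$ is chi-squared with $H$ degrees of freedom. Hence $\vartheta_{ij}\le(sZ+1-s)^{-1}\le\max(1,1/Z)$, and $\mathbb E\vartheta_{ij}^2\le10$. Moreover,
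$$|Q_{ij}|\le\frac{2\vartheta_{ij}}H,\qquad \|T\|_C\le\tau^{-3}\sum_{u,v}\|A^{uv}\|_F^2\le\frac4{\tau^3H}\sum_{i,j}\vartheta_{ij}.$$
Consequently,
$$(\mathbb E\|Q\|_F^2)^{1/2}\le7n/H,\qquad(\mathbb E\|T\|_C^2)^{1/2}\le13n^2/(\tau^3H). \tag{5}$$

**The main estimate.** For $t>0$, let $S_t=C^{-1}\mathbf 1\{C>t\}$, defined by spectral calculus. The minimum of four eigenvalues equals $\int_0^\infty\mathbf 1\{\text{all four exceed }t\}\,dt$. Therefore
$$\|T\|_C^2=\int_0^\infty\sum_{\alpha,\beta}\big(\operatorname{tr}S_tA^\alpha S_tA^\beta\big)^2dt .$$

For $\alpha=(u,v)$, let $X_\alpha=\xi_u\xi_{H+v}$. These variables are orthonormal. Let primes denote an independent copy of $(\lambda,\xi)$, and put $g=|\mathbf e^*S_t\mathbf e'|^2$. By (3),
$$H(1-s)\operatorname{tr}S_tA^\alpha S_tA^\beta=\mathbb E_\xi[X_\alpha h_\beta],\qquad h_\beta=\mathbb E_{\xi'}[X'_\beta\,g].$$
Bessel's inequality in $\alpha$ gives
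$$H^2(1-s)^2\|T\|_C^2\le\int_0^\infty\mathbb E_\xi\sum_\beta h_\beta^2\,dt. \tag{6}$$

Fix $\mathbf e$, and let $b=n/\max(t,\tau^2)$. Since $|\mathbf e|^2=|\mathbf e'|^2=n$, we have $0\le g\le b^2$. The mean of $g$ obeys a stronger bound, because $M\preceq C$:
$$\bar g:=\mathbb E_{\xi'}g=\mathbf e^*S_tMS_t\mathbf e\le\mathbf e^*S_t\mathbf e\le b .$$

Let $X=\sum_\beta\theta_\beta X'_\beta$ with $\sum_\beta\theta_\beta^2=1$. This is a bilinear form in two independent Gaussian vectors. If $\varsigma_k$ are its singular values, then
$$\mathbb Ee^{X/2}=\prod_k(1-\varsigma_k^2/4)^{-1/2}\le(3/4)^{-1/2}<e .$$
If $\bar g>0$, Jensen's inequality under the density $g/\bar g$ gives
$$\mathbb E_{\xi'}[gX]\le2\bar g\log\frac{\mathbb E_{\xi'}[ge^{X/2}]}{\bar g}\le2\bar g\log\frac{eb(1+b)}{\bar g}\le2b\log\big(e(1+b)\big).$$
The last step holds because the preceding expression increases in $\bar g$ on $(0,b]$. The bound is trivial if $\bar g=0$.

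Taking the supremum over $\theta$ bounds $(\sum_\beta h_\beta^2)^{1/2}$ by the same quantity. Since $b\le n/\tau^2$ and $\int_0^\infty b^2dt=2n^2/\tau^2$, (6) yields
$$\|T\|_C\le C_\tau\frac{n\log(en)}{H(1-s)}. \tag{7}$$

In Lemma 1, use (7) for $s\le1-1/n$. Use (5) for the remaining times and for the drift. The total is at most $C_\tau n\log^2(en)/H$. ∎

## B Proofs of Theorems 1 and 2

Throughout this section, $\tau^2=\sigma^2/3$.

### B.1 Removing All Hidden Layers

Fix inputs $x_1,\dots,x_n$. Let $W$ be the $W_2$ distance between the outputs of the Deep GP and of the limiting GP, each with noise of variance $\tau^2$ added. We claim that
$$W^2\le\min\Big\{2n,\ C_\sigma\min\{G^2,\log^4(en)\}\,n^2\delta^2\Big\}. \tag{8}$$
The bound $2n$ holds because both signals have unit variance at every input. It implies the other bound when $\delta>1$, so assume $\delta\le1$.

Let $R^{(\ell)}$ be the matrix of squared distances between the outputs of layer $\ell$, divided by $H_\ell$. Put $D^{(1)}_{ij}=\gamma_1(x_i,x_j)$ and $D^{(\ell)}=\gamma_\ell(R^{(\ell-1)})$ for $\ell\ge2$. Define
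$$\kappa_\ell=\varphi_L\circ\gamma_{L-1}\circ\cdots\circ\gamma_{\ell+1},\qquad\kappa_{L-1}=\varphi_L .$$
A completely monotone function composed with a Bernstein function is completely monotone. So each $\kappa_\ell$ has the form required in Lemma 2. When $G<\infty$, its mean is $\chi=\chi_{\ell+1}\cdots\chi_L$.

Let $P^{(\ell)}=\mathbb E[\mathcal N(0,\kappa_\ell(R^{(\ell)})+\tau^2I)]$, and let $P^{(0)}$ be the law under the limiting GP. Then $P^{(L-1)}$ is the law under the Deep GP, and
$$P^{(\ell-1)}=\mathbb E\big[\mathcal N(0,\kappa_\ell(D^{(\ell)})+\tau^2I)\big].$$
Given the lower layers, $(D^{(\ell)},R^{(\ell)})$ is distributed as $(D,R)$ in Lemma 2, with $H=H_\ell$. Since $W_2^2$ is jointly convex, part (b) gives
$$W_2(P^{(\ell-1)},P^{(\ell)})\le C_\tau n\log^2(en)/H_\ell .$$

To apply part (a), note that $\gamma_\ell(r)\le\chi_\ell r$ and $\mathbb E(R^{(\ell)}_{ij})^2=(1+2/H_\ell)\,\mathbb E(D^{(\ell)}_{ij})^2$. Hence
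$$\big(\mathbb E\|D^{(\ell)}\|_F^2\big)^{1/2}\le e^\delta n\,\chi_2\cdots\chi_\ell\sup\gamma_1 ,$$
and so $W_2(P^{(\ell-1)},P^{(\ell)})\le4eGn/(\tau H_\ell)$. Summing over $\ell$ proves (8).

### B.2 From Transport to Prediction

Let $p_t$ and $q_t$ be the label densities under the two models at noise variance $t$, so that $p=p_{\sigma^2}$ and $q=q_{\sigma^2}$. Put $r_t=\nabla\log(p_t/q_t)$ and $I_t=\mathbb E_{p_t}|r_t|^2$.

**Lemma 3.** *$\mathrm{KL}(p\|q)\le W^2/(4\tau^2)$ and $I_{\sigma^2}\le W^2/\tau^4$.*

*Proof.* Take an optimal coupling at variance $\tau^2$ and add further noise. Joint convexity of KL gives
$$\mathrm{KL}(p_t\|q_t)\le\frac{W^2}{2(t-\tau^2)}\qquad(t>\tau^2),$$
which proves the first claim.

Next we show that $I_t$ is nonincreasing. Let $K_t=K_{\lim}+tI$, so that $r_t(y)=\nabla\log p_t(y)+K_t^{-1}y$. For $t<t'$, let $y'$ be $y\sim p_t$ plus independent noise of variance $t'-t$. The score identity and Tweedie's formula state that
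$$\mathbb E[\nabla\log p_t(y)\mid y']=\nabla\log p_{t'}(y'),\qquad\mathbb E[y\mid y']=y'+(t'-t)\nabla\log p_{t'}(y').$$
Combining them gives $r_{t'}(y')=K_{t'}^{-1}K_t\,\mathbb E[r_t(y)\mid y']$. Since $\|K_{t'}^{-1}K_t\|_{\rm op}\le1$, we get $I_{t'}\le I_t$.

Finally, de Bruijn's identity $\frac d{dt}\mathrm{KL}(p_t\|q_t)=-I_t/2$ gives
$$\frac{\tau^2}2I_{\sigma^2}\le\frac12\int_{2\tau^2}^{3\tau^2}I_t\,dt\le\mathrm{KL}(p_{2\tau^2}\|q_{2\tau^2})\le\frac{W^2}{2\tau^2}.\qquad∎$$

*Proof of Theorem 1.* Take $n=N+1$, with the test point last. The law $q(y_n\mid y_1,\dots,y_N)$ is Gaussian with variance at most $1+\sigma^2$. The derivative in $y_n$ of the log ratio of the two conditional densities is the last coordinate of $r_{\sigma^2}$. The Gaussian log-Sobolev inequality therefore gives
$$\Delta_N\le\frac{1+\sigma^2}2\,\mathbb E\,(r_{\sigma^2})_n^2 .$$
The observations are exchangeable, so $\mathbb E(r_{\sigma^2})_n^2=\mathbb E[I_{\sigma^2}]/n$, where the expectation includes the inputs. Lemma 3 and (8) complete the proof. ∎

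*Proof of Theorem 2.* Take $n=N$, and let $W$ and $W'$ be the distances in (8) for the two models. Let $\Phi=\log(q/p')$. Since $p'$ is a Gaussian convolution, $\nabla^2\log p'\succeq-I/\sigma^2$. Hence $\nabla^2\Phi\preceq I/\sigma^2$.

Couple $y\sim p$ and $y'\sim p'$ so that $\mathbb E|y-y'|^2\le(W+W')^2$. Then
$$\mathbb E\Phi(y)\le\mathbb E\Phi(y')+\big(\mathbb E|\nabla\Phi(y')|^2\big)^{1/2}(W+W')+\frac{(W+W')^2}{2\sigma^2}.$$
Here $\mathbb E\Phi(y')=-\mathrm{KL}(p'\|q)\le0$, and Lemma 3 gives $\mathbb E|\nabla\Phi(y')|^2\le W'^2/\tau^4$. Therefore
$$\mathrm{KL}(p\|p')=\mathrm{KL}(p\|q)+\mathbb E\Phi(y)\le2(W+W')^2/\tau^2 .$$
Now apply (8). ∎

## C Proof of Theorem 3

In this section $\|\cdot\|_k$ denotes the Schatten $k$-norm. We use three standard facts.

- **Pisier's inequality [23].** A smooth vector-valued function $\phi$ of a standard Gaussian vector satisfies $\mathbb E|\phi-\mathbb E\phi|^4\le C\,\mathbb E\|\nabla\phi\|_F^4$.
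- **The noncommutative Khintchine inequality [24].** A centered symmetric Gaussian matrix $X$ satisfies $\mathbb E\operatorname{tr}X^{2k}\le C_k\operatorname{tr}[(\mathbb EX^2)^k]$.
- **Equivalence of Gaussian moments.** For any norm and any centered Gaussian $X$, $\mathbb E\|X\|^8\le C(\mathbb E\|X\|^4)^2$.

### C.1 The Inputs and a Cubic Statistic

Let $m=\lceil\sqrt N\rceil$ and $d=4m$. Index rows by $r=(i,s)$ and columns by $c=(j,t)$, where $i,j\le m$ and $s,t\in\{\pm1\}$. Let $\mu$ be uniform on the $4m^2$ cells $x_{rc}=\sqrt d\,(e_r,e_c)$, where $e_r$ and $e_c$ are standard basis vectors of $\mathbb R^{2m}$.

Use the unit RBF kernel in the first layer. With $\rho=1/e$, it equals $\rho^{\mathbf 1[r\ne r']+\mathbf 1[c\ne c']}$ on these inputs. We may therefore write
$$f_1(x_{rc})=\rho b+\beta(u_r+v_c)+(1-\rho)w_{rc},\qquad\beta^2=\rho(1-\rho),$$
where $b,u_r,v_c,w_{rc}$ are independent standard Gaussian vectors. Let $F=f_L\circ\cdots\circ f_2$.

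Give each cell a label $y_{rc}=F(f_1(x_{rc}))+\sigma\varepsilon_{rc}$, to be used the first time that cell appears in the training set. This array is independent of the sampled inputs. Its law is invariant under permutations of rows and of columns.

*Block* $(i,j)$ consists of the four cells $((i,s),(j,t))$. Call it *full* if all four appear in the training set, and *empty* if none does. Put
$$Y_{ij}=\sum_{s,t}st\,y_{(i,s),(j,t)} .$$
For the test cell $((i,s),(j,t))$, define
$$S=st\,\mathbf 1\{(i,j)\text{ empty}\}\sum_{i'\ne i,\ j'\ne j}\mathbf 1\{(i,j'),(i',j'),(i',j)\text{ full}\}\;Y_{ij'}Y_{i'j'}Y_{i'j}.$$
This is a function of $\mathcal D$ and $x_*$.

Given the inputs, $S$ is uncorrelated with every training label. To see this, note that $S=0$ unless the test block is empty. In that case each training cell lies outside row pair $i$ or outside column pair $j$. Swapping the two members of that pair fixes the label and changes the sign of $S$.

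Now let $\hat y$ be any predictor that is linear in the labels, with coefficients that may depend on the inputs. Then $\mathbb E[(m_p-\hat y)S]=\mathbb E[y_*S]$, so
$$\mathbb E(m_p-\hat y)^2\ge\frac{(\mathbb E[y_*S])^2}{\mathbb ES^2}. \tag{9}$$

### C.2 Moments of the Statistic

Suppose $F$ is a smooth stationary random field, independent of $f_1$. Suppose also that $F(0)\sim\mathcal N(0,1)$ and that the derivatives of $F$ at $0$ have all moments. By Fubini's theorem, the functions below then lie almost surely in the Gaussian Sobolev spaces that we use. Define
$$A=\mathbb E\big[\nabla^2F(f_1(x_{rc}))\mid F,b\big].$$

**Lemma 4.** *Suppose that, for some $\eta>0$ and some $C_0$,*
$$\mathbb E\|\nabla^2F(0)\|_4^8\le C_0\eta^2,\qquad\mathbb E\|\nabla^2F(0)\|_6^6\le C_0\eta^2,\qquad\mathbb E\|A\|_4^4\ge\eta/C_0. \tag{10}$$
*Then $\mathbb E[y_*S]\ge cm^2\eta$ and $\mathbb ES^2\le Cm^2(1+m\eta)^2$, with constants depending only on $C_0$ and $\sigma$.*

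*Proof.* Let $U_i=(u_{(i,+)},u_{(i,-)})$, and define $V_j$ likewise. Condition on $(F,b)$. Given all the $U_i$ and $V_j$, the $Y_{ij}$ are independent, with means $\Gamma(U_i,V_j)$ for a common function $\Gamma$. By antisymmetry, $\Gamma$ has mean zero in each argument. We also view $\Gamma$ as an integral operator between Gaussian $L^2$ spaces.

The matrix $\Xi(U,V)=\nabla_U\nabla_V\Gamma(U,V)$ has four blocks. Each is $\pm\beta^2$ times an average of $\nabla^2F$ over $w$. By Jensen's inequality and stationarity,
$$\mathbb E\|\Xi\|_4^8\le C\eta^2,\qquad\mathbb E\|\Xi\|_6^6\le C\eta^2. \tag{11}$$

**The correlation.** A term of $S$ is present when 12 given cells are sampled and 4 others are not. Call the probability of this event $\pi_N$. Since $\max(64,4N)\le4m^2\le8N$ and $N\ge12$,
$$\pi_N\ge\frac{N!}{(N-12)!}(4m^2)^{-12}\Big(1-\frac{16}{4m^2}\Big)^{N-12}\ge c .$$
By the swap symmetries, the four cells of the test block contribute equally. Hence
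$$\mathbb E[y_*S]=\tfrac14\pi_N(m-1)^2\,\mathbb E[Y_{11}Y_{12}Y_{22}Y_{21}]=\tfrac14\pi_N(m-1)^2\,\mathbb E\|\Gamma\|_4^4 .$$
The coordinates of $u_{(i,+)}$ are orthonormal functions of $U_i$, and likewise for $v_{(j,+)}$ and $V_j$. By integration by parts, the compression of $\Gamma$ to these functions is $\beta^2A$. So $\|\Gamma\|_4\ge\beta^2\|A\|_4$, which proves the first claim.

**The second moment.** Expand $S^2$ as a sum over pairs $(i',j')$ and $(i'',j'')$. The indicators are independent of the array and at most one. There are three kinds of term.

*Both indices agree.* There are at most $m^2$ such terms, and each is at most $\mathbb EY_{11}^6\le C$.

*Exactly one index agrees.* There are at most $2m^3$ such terms. By symmetry, take $i'=i''$ and $j'\ne j''$. The expectation is
$$\mathbb E\big[Y_{i'j}^2\,h(U_i,U_{i'})^2\big]\le C(\mathbb Eh^4)^{1/2},\qquad h(U,U')=\mathbb E_V[\Gamma(U,V)\Gamma(U',V)].$$
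The function $h$ has mean zero in each argument. Applying Pisier's inequality twice gives $\mathbb Eh^4\le C\,\mathbb E\|\nabla_U\nabla_{U'}h\|_F^4$. Since $\nabla_U\Gamma$ has mean zero in $V$, the Gaussian covariance identity gives
$$\nabla_U\nabla_{U'}h=\int_0^1\mathbb E_{V,V^\theta}\big[\Xi(U,V)\,\Xi(U',V^\theta)^\top\big]d\theta,$$
where $V^\theta$ is a standard Gaussian vector with correlation $\theta$ to $V$. Hölder's inequality and (11) give $\mathbb Eh^4\le C\,\mathbb E\|\Xi\|_4^8\le C\eta^2$. So each such term is at most $C\eta$.

*Neither index agrees.* There are at most $m^4$ such terms. The six blocks form a cycle, and the expectation is $\mathbb E\|\Gamma\|_6^6$.

Let $\mathcal L$ be the Ornstein–Uhlenbeck generator. Let $\mathcal R=\nabla(-\mathcal L)^{-1}$ on mean-zero functions, and $\mathcal R=0$ on constants. Then $\mathcal R$ is a contraction in $L^2$. Integrating by parts in $U$ and in $V$ gives $\Gamma=\mathcal R^*\mathcal X\mathcal R$, where $\mathcal X$ is the integral operator with matrix kernel $\Xi$. Hence $\|\Gamma\|_6^6\le\operatorname{tr}(\mathcal X\mathcal X^*)^3$. The latter is the average trace of a product of six values of $\Xi$ or $\Xi^\top$. Hölder's inequality and (11) give $\mathbb E\|\Gamma\|_6^6\le\mathbb E\|\Xi\|_6^6\le C\eta^2$.

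Altogether, $\mathbb ES^2\le C(m^2+m^3\eta+m^4\eta^2)$. ∎

Under (10), the right side of (9) is at least $c\min\{1,N\eta^2\}$. The GP mean $m_q$ is linear in the labels, so (1) gives the same bound for $\Delta_N$. It remains to verify (10).

We will use one more identity. Suppose $F$ has covariance $\mathbb E_\omega e^{\mathrm i\langle\omega,z-z'\rangle}$. Two copies of $f_1(x_{rc})$ that are independent given $b$ differ by an $\mathcal N(0,2(1-\rho^2)I)$ vector. Therefore
$$\mathbb E(\nabla^2F(0))^2=\mathbb E_\omega\big[|\omega|^2\omega\omega^\top\big],\qquad\mathbb EA^2=\mathbb E_\omega\big[|\omega|^2\omega\omega^\top e^{-(1-\rho^2)|\omega|^2}\big]. \tag{12}$$

### C.3 Part (a)

**Reduction to linear intermediate layers.** Take $\varphi_L(r)=e^{-r/2}$, and take $\varphi_\ell(r)=a^2e^{-r/(2a^2)}$ for $2\le\ell<L$. Then $G\le2$ for every $a>0$.

As $a\to\infty$, each intermediate $\gamma_\ell(r)$ tends to $r$ locally uniformly. The law of each layer's distance matrix depends continuously on $\gamma_\ell$ applied to the previous one. So the outputs on our finite set of inputs converge in law to those of the model with linear intermediate layers $z\mapsto W_\ell z/\sqrt{H_{\ell-1}}$, where the $W_\ell$ are standard Gaussian matrices. Each output is $\mathcal N(0,1)$ for every $a$, so the two moments in (9) converge. It is thus enough to verify (10) with $\eta=\delta$ for the linear model, and then take $a$ large.

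In the linear model, given the matrices $W_\ell$, the field $F$ is a GP with covariance $\exp(-\frac12(z-z')^\top\Sigma(z-z'))$. Here $\Sigma=\Sigma_{L-1}$ is the last term of the chain
$$\Sigma_1=I/H_1,\qquad\Sigma_\ell=\frac1{H_\ell}\sum_{h=1}^{H_\ell}g_hg_h^\top,\quad g_h\stackrel{\text{i.i.d.}}\sim\mathcal N(0,\Sigma_{\ell-1}).$$

**Trace moments.** We claim that if $k_1+\dots+k_j=k$, with all $k_i\ge1$, then
$$\mathbb E\prod_{i=1}^j\operatorname{tr}\Sigma^{k_i}\le e^{k^2}\delta^{k-j}. \tag{13}$$

For two pairings of $2k$ symbols, let $\operatorname{dist}$ be $k$ minus the number of cycles in their union. This is the least number of switches that turns one into the other, so it is a metric. In the product of traces, let $\pi_0$ pair the two Gaussian vectors within each factor $\Sigma_\ell$. Let $\pi_1$ pair the vectors that are joined by matrix multiplication or by a trace. Then $\operatorname{dist}(\pi_0,\pi_1)=k-j$.

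By Wick's formula, the expectation given $\Sigma_{\ell-1}$ is a sum over pairings $\pi$. Each term is $H_\ell^{-\operatorname{dist}(\pi,\pi_0)}$ times a product of $k-\operatorname{dist}(\pi,\pi_1)$ traces of powers of $\Sigma_{\ell-1}$, of total degree $k$.

Suppose every product of $j$ traces of total degree $k$ has mean at most $K\delta^{k-j}$ at step $\ell-1$, for all $j$. By the triangle inequality for $\operatorname{dist}$ and $\delta\le1$, the same holds at step $\ell$ with $K$ multiplied by
$$\sum_\pi(H_\ell\delta)^{-\operatorname{dist}(\pi,\pi_0)}=\prod_{i=0}^{k-1}\Big(1+\frac{2i}{H_\ell\delta}\Big)\le e^{k^2/(H_\ell\delta)} .$$
At $\ell=1$ we may take $K=1$. Multiplying over the layers proves (13).

Next let $Z_\ell=(\operatorname{tr}\Sigma_\ell)^2\operatorname{tr}\Sigma_\ell^2$. All terms in Wick's formula are nonnegative. Keeping $\pi_0$ and one pairing that splits $\operatorname{tr}\Sigma_\ell^2$ gives
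$$\mathbb EZ_\ell\ge\mathbb EZ_{\ell-1}+\mathbb E(\operatorname{tr}\Sigma_{\ell-1})^4/H_\ell .$$
Since $\mathbb E\operatorname{tr}\Sigma_\ell=1$ and $Z_1=1/H_1$, the variable $Z=Z_{L-1}$ has $\mathbb EZ\ge\delta$. By (13), $\mathbb E[Z\operatorname{tr}\Sigma]\le e^{25}\delta$. With $t_0=2e^{25}$, it follows that
$$\mathbb E\big[Z\,\mathbf 1\{\operatorname{tr}\Sigma\le t_0\}\big]\ge\delta/2. \tag{14}$$

**Verifying (10).** Apply (12) conditionally on $\Sigma$, with $\omega\sim\mathcal N(0,\Sigma)$. The Hessian is a centered Gaussian matrix whose square has mean $\Sigma\operatorname{tr}\Sigma+2\Sigma^2\preceq3\Sigma\operatorname{tr}\Sigma$. The Khintchine inequality, moment equivalence and (13) give
$$\mathbb E\|\nabla^2F(0)\|_4^8\le C\,\mathbb EZ^2\le C\delta^2,\qquad\mathbb E\|\nabla^2F(0)\|_6^6\le C\,\mathbb E\big[(\operatorname{tr}\Sigma)^3\operatorname{tr}\Sigma^3\big]\le C\delta^2 .$$

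For the lower bound, put $\tilde\Sigma=\Sigma(I+2\Sigma)^{-1}$. On the event $\operatorname{tr}\Sigma\le t_0$,
$$\mathbb E[A^2\mid\Sigma]\succeq\mathbb E_\omega\big[|\omega|^2\omega\omega^\top e^{-|\omega|^2}\big]\succeq\frac{\tilde\Sigma\operatorname{tr}\tilde\Sigma}{\det(I+2\Sigma)^{1/2}}\succeq\frac{e^{-t_0}}{(1+2t_0)^2}\,\Sigma\operatorname{tr}\Sigma .$$
Jensen's inequality and (14) then give
$$\mathbb E\|A\|_4^4\ge\mathbb E\big\|\mathbb E[A^2\mid\Sigma]\big\|_F^2\ge c\delta .$$
All constants are absolute, which proves part (a).

### C.4 Part (b)

Here $\eta=1/H$, and constants may depend on $L$. Let $F_\ell=f_L\circ\cdots\circ f_{\ell+1}$, so that $F=F_1$. Each $F_\ell$ is stationary, so its derivatives at $f_\ell(0)$ are independent of $f_\ell$. For $2\le\ell<L$, the chain rule gives
$$\nabla F_{\ell-1}=J^\top\nabla F_\ell,\qquad\nabla^2F_{\ell-1}=J^\top(\nabla^2F_\ell)J+\sum_h\partial_hF_\ell\,\nabla^2f_\ell^{(h)} .$$

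The Jacobian $J$ has i.i.d. $\mathcal N(0,1/H)$ entries. Each $\nabla^2f_\ell^{(h)}$ has the law of $(\Omega+\zeta I)/H$, where $\Omega$ is a GOE matrix with off-diagonal variance one and $\zeta$ is an independent standard normal. So $\|J\|_{\rm op}$ and $\sqrt H\|\nabla^2f_\ell^{(h)}\|_{\rm op}$ have all moments bounded uniformly in $H$. Given $\nabla F_\ell$, the last sum has the law of $|\nabla F_\ell|\,\nabla^2f_\ell^{(1)}$.

By downward induction from $F_{L-1}=f_L$, all moments of $|\nabla F|$ and of $\sqrt H\|\nabla^2F\|_{\rm op}$ are bounded uniformly in $H$, and $\mathbb E|\nabla F|^2=1$. Since $\|X\|_k^k\le H\|X\|_{\rm op}^k$ for $H\times H$ matrices, the first two conditions in (10) hold.

The spectral measure of $F$ satisfies $\mathbb E|\omega|^2=\mathbb E|\nabla F|^2=1$ and $\mathbb E|\omega|^4=\mathbb E\|\nabla^2F\|_F^2\le C$. By the Paley–Zygmund and Markov inequalities, $|\omega|^2$ lies in $[1/2,8C]$ with probability at least $1/(8C)$. So (12) gives $\mathbb E\|A\|_F^2\ge c$. Finally, $\|A\|_4^4\ge\|A\|_F^4/H$, which gives the third condition in (10). ∎
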